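# Heavy-Tailed Independent Component Analysis with an Arbitrary Mixing Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Goyal, Nandi and Rademacher gave a polynomial-time algorithm for independent component analysis (ICA) with a well-conditioned square mixing matrix and sources having $1+\gamma$ moments. We show that columns belonging to heavy-tailed sources need no condition at all. For power-law sources, with unknown and possibly different exponents, we recover the columns of an arbitrary $n\times m$ matrix to within $\epsilon$ in time polynomial in $n$, $m$ and $1/\epsilon$. In particular, two sensors suffice for any number of sources, a setting in which light-tailed sources can require exponentially many samples. Our general theorem admits light-tailed sources, Gaussian noise and sources with no moments, and it imposes conditioning only on the light-tailed columns. We also show that the degree of the polynomial must grow linearly with the tail exponent.

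## 1 Introduction

In independent component analysis one observes i.i.d. copies of $X=AS$, where $A\in\mathbb R^{n\times m}$ is unknown and the sources $S_1,\dots,S_m$ are independent. The goal is to find the columns of $A$ up to order and sign.

Moment-based algorithms do not apply when the sources have heavy tails. The main theorem of Anderson's thesis [1, Chapter 2], obtained with Goyal, Nandi and Rademacher [2], lowers the requirement to $1+\gamma$ moments. It needs $m=n$, and its running time is polynomial in $1/\sigma_{\min}(A)$. For $m>n$, Fourier PCA [3] needs higher moments and a well-conditioned Khatri–Rao power $A^{\odot d}$ of constant order, which forces $m\le n^d$.

Some condition on $A$ is unavoidable in general. In fixed dimension, ICA can require superpolynomially many samples [4]. In the plane it can require $e^{\Omega(m)}$ samples even when the source law is known [5]. These hard instances have light tails, which raises a question: does the column of a *heavy-tailed* source need any such condition? We show that it does not.

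## 2 Main result

Our model is $X=AS+\eta$. The columns $A_j$ have unit norm, the $S_j$ are independent, and $\eta$ is an independent Gaussian vector with unknown covariance $\Sigma\succeq0$. A bar denotes the difference of two independent copies, as in $\bar X=X-X'$. We are given a scale $R>0$ with
$$\Pr(\|\bar X\|>R)\le 1/10.$$
Let $\phi_j$ be the characteristic function of $\bar S_j$, and let $\psi_j=-\log\phi_j$. Unit vectors are compared by $\operatorname{dist}(a,b)=\min\|a\pm b\|$, and finite sets of them by the induced Hausdorff distance.

**Definition 1.** Source $j$ is *$(K,p)$-heavy* if for some $t$,
$$p_j:=\Pr\big(tR\le\bar S_j\le(t+1)R\big)\ge p\qquad\text{and}\qquad t\ge K\log^3(e/p_j).$$

If $\mathbb E|S_j|^\alpha=\infty$ for some $\alpha>0$, this probability exceeds $t^{-\alpha-2}$ for infinitely many integers $t$. For every $K$, such a source is therefore $(K,p)$-heavy with some $p>0$.

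**Definition 2.** Fix integers $d,k\ge1$. Source $j$ is *$(s,\Delta)$-isolated* if

1. $A_j^{\otimes d}$ is at distance at least $s$ from the span of $\{A_i^{\otimes d}:i\ne j\}$;
2. $\mathbb E|\bar S_j|\le R$;
3. $\max_{|t|\le r}|\psi_j(t/R)-P(t)|\ge\Delta r^k$ for all $r\in(0,1]$ and all polynomials $P$ of degree at most $2d$.

The third condition measures non-Gaussianity. A $k$th finite difference shows that it holds for some $\Delta>0$ if $S_j$ has a finite nonzero cumulant of even order $k>2d$.

**Theorem 1 (Heavy-tailed ICA with an arbitrary matrix).** *Fix $d,k$. There is a constant $C$ with the following property. Let $\epsilon,\delta,p,s,\Delta\in(0,1]$ and $K=(2nm/(\epsilon s\Delta))^C$. Suppose that each source is $(K,p)$-heavy or $(s,\Delta)$-isolated. Given $m$, $R$ and these parameters, one can compute at most $m$ unit vectors that, with probability at least $1-\delta$, are within Hausdorff distance $\epsilon$ of $\{A_1,\dots,A_m\}$. The time and sample complexity is*
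$$\operatorname{poly}_{d,k}(n,m,1/\epsilon,1/p,1/s,1/\Delta)\,\log(2/\delta).$$

When the columns are more than $2\epsilon$ apart, this is the usual recovery up to signs and a permutation.

The theorem of [1, 2] asks for linear independence of all columns, and for a nonzero fourth cumulant from the sources that have four moments. Theorem 1 asks for both only from the sources that have four moments. It also drops the $1+\gamma$ moments and the density, and it allows noise. Proposition 9 recovers the polynomial bound of [1, 2] as a special case. There we take their damping radius to be one beyond which their cumulant bound always holds; they show that such a radius exists.

The central step is a guarantee for individual columns, which assumes nothing about the other sources.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Given $R$, $\epsilon,p\in(0,1]$ and an upper bound $m$ on the number of sources, Algorithm 1 outputs a list $B$ such that, with probability at least $0.99$:*

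*(a) the members of $B$ are within $\epsilon$ of columns of $A$ with distinct indices;*

*(b) if source $j$ is $(C_0\sqrt n\,(m/\epsilon)^3,\,p)$-heavy, then $A_j$ is within $\epsilon$ of a member of $B$.*

*The time and sample complexity is $\operatorname{poly}(n,m,1/\epsilon,1/p)$.*

For power laws the parameter $p$ disappears.

**Corollary 3.** *Fix $\alpha>0$ and $\gamma\in(0,1]$, and let $M\ge1$. Let $X=AS$, where $A$ is any $n\times m$ matrix with unit columns. Suppose that $\mathbb E|S_j|^\gamma\le M$ and $\Pr(|S_j|>t)\ge t^{-\alpha}$ for all $j$ and all $t\ge M$. Then the columns can be recovered to Hausdorff distance $\epsilon$, with probability $1-\delta$, in time $\operatorname{poly}_{\alpha,\gamma}(n,m,M,1/\epsilon)\log(2/\delta)$. For $\gamma=1$ the degree is $O(1+\alpha)$.*

Theorem 11 shows that degree $\Omega(\alpha)$ is necessary. Corollary 10 applies the result to convolutive mixtures recorded by one sensor. We count operations on real numbers, including elementary functions. The absolute constants in our exponents are large, and we have not optimized them.

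**Idea of the algorithm.** A large sample tends to point along a column. With unequal exponents, however, two simultaneous jumps of very heavy sources can be far more frequent than one jump of a lighter source, and such samples point in spurious directions. The logarithm of the characteristic function removes these coincidences, since it is a sum of one ridge function per column. Expanding it gives a signed kernel estimate built from sums of samples. We evaluate this estimate at fresh sums of samples and keep the directions where it is large.

**Heavy tails and high degree.** In Gaussian space, the parts of degree above $D$ of two ridge functions at angle $\theta$ have correlation $e^{-\Omega(D\theta^2)}$. Polynomial degree therefore decouples the directions, regardless of linear dependence. For a light-tailed source, almost nothing may remain at such degrees. Lemma 7 shows that a heavy tail leaves an inverse polynomial amount, and that other columns cannot cancel it.

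**Previous work related to the method.** The ridge structure of the second characteristic function is classical in ICA; see [3, 6, 7]. Expanding a logarithm in convolution powers is the device used for decompounding in [8]. Factor loadings can be estimated from extreme samples when the factors share one tail exponent [9, 10], with asymptotic guarantees.

The closest algorithmic idea is due to Liu [11], who learns overcomplete sums of ridge functions from queries by locating Fourier mass near lines. That result assumes separated directions, Lipschitz profiles and accurate queries in a large region. Here the function is accessible only in a small ball, and its profiles need not be Lipschitz. For isolated sources we use standard tensor decomposition, in the spirit of [3, 12].

## 3 Preliminaries

Except in Sections 6.2 and 7, we rescale so that $R=1$.

### 3.1 Symmetrization

Let $\phi(u)=\mathbb E\cos(u^T\bar X)=|\mathbb Ee^{iu^TX}|^2\in[0,1]$ and $\psi=-\log\phi$. By independence,
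$$\psi(u)=u^T\Sigma u+\sum_j\psi_j(A_j^Tu),\tag{1}$$
and every term is nonnegative. For $I\subseteq[m]$ put $X_I=\sum_{j\in I}A_j\bar S_j$.

**Lemma 4.** *If $\|u\|\le1$ then $\psi(u)\le1$. If $\|u\|\le1/2$ then $1-\phi(u)\le1/3$. For every $I$ we have $\Pr(\|X_I\|>1)\le1/5$.*

*Proof.* In the first case $\phi(u)\ge0.9\cos1-0.1>1/e$. In the second, $1-\phi(u)\le1/8+2/10$. Finally, $X_I$ and $\bar X-X_I$ are independent and symmetric, so $2X_I-\bar X$ has the law of $\bar X$. The vector $X_I$ is the average of $\bar X$ and $2X_I-\bar X$. ∎

In particular, $\|\Sigma\|\le1$ and $0\le\psi_j\le1$ on $[-1,1]$.

### 3.2 Hermite expansions

Let $z\sim\mathcal N(0,I_n)$, $\langle F,H\rangle=\mathbb E\,F(z)\overline{H(z)}$ and $\|F\|_2^2=\langle F,F\rangle$. Let $\Pi$ be the projection onto the orthogonal complement of the polynomials of degree at most $D$. Put $e_x(z)=e^{ix^Tz}$, so that $\langle e_y,e_x\rangle=e^{-\|x-y\|^2/2}$. A *ridge function along* a unit vector $a$ is a function of $a^Tz$.

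**Lemma 5.** *If $F,H$ are square-integrable ridge functions along $a,b$, then*
$$|\langle\Pi F,H\rangle|\le e^{-D\operatorname{dist}(a,b)^2/2}\,\|F\|_2\|H\|_2.$$
*Moreover,*
$$\mathcal K(x,y):=\langle\Pi e_y,e_x\rangle=e^{-(\|x\|^2+\|y\|^2)/2}\Big(e^{x^Ty}-\sum_{l=0}^D\frac{(x^Ty)^l}{l!}\Big)\in[-1,1].$$

*Proof.* Let $h_l$ be the orthonormal Hermite polynomials. It is standard that $h_l(a^Tz)$ is orthogonal to all polynomials of lower degree, and that $\mathbb E\,h_l(a^Tz)h_l(b^Tz)=(a^Tb)^l$. Expand $F$ and $H$, apply Cauchy–Schwarz, and use $|a^Tb|=1-\operatorname{dist}(a,b)^2/2$. The formula for $\mathcal K$ follows from $e^{iwt}=e^{-w^2/2}\sum_l(iw)^lh_l(t)/\sqrt{l!}$. The bound on $\mathcal K$ holds because $\|e_x\|_2=1$. ∎

### 3.3 Tensor decomposition

We use the stability of simultaneous diagonalization [12, Theorem 2.3] in the following form.

*Let $T=\sum_{j=1}^r u_j\otimes v_j\otimes y_j$ have all three dimensions at most $\kappa$, where $\kappa\ge2$. Suppose that all factors have norm in $[1/\kappa,\kappa]$, that the matrices $[u_j]$ and $[v_j]$ have $r$th singular value at least $1/\kappa$, and that the directions of the $y_j$ are pairwise at least $1/\kappa$ apart. Given $r$ and a tensor within $(\epsilon/\kappa)^{C_1}$ of $T$, a polynomial-time algorithm finds every rank-one term to within $\epsilon$, with probability at least $0.99$. Here $C_1$ is an absolute constant.*

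## 4 Finding the heavy columns

Let $\theta=\epsilon/(2m)$ and $L_0=\lceil60+4\log(m/\epsilon)\rceil$. For an integer $L\ge L_0$ set
$$\lambda=e^{-L},\qquad Q=25L,\qquad D=\lceil24Q/\theta^2\rceil,\qquad\sigma=\frac1{20\sqrt{nQ}},$$
$$\tau=\frac{2^{-Q}\lambda^8}{10},\qquad\omega=3^{-Q},\qquad N=100^Q.$$
We have $DQ\le62500L^2(m/\epsilon)^2$, $(m/\epsilon)^2\le e^{L/2}$ and $(2/3)^{25}<e^{-10}$. Hence
$$DQ\le\frac1{100\lambda},\qquad m^2e^{-D\theta^2/8}\le\omega\le\frac\tau{10}.\tag{2}$$
Let $Y_q$ be $\sigma$ times the sum of $q$ independent copies of $\bar X$. Let $c_q=(-1)^q\binom Qq/q$, so that $\sum_{q=1}^Q|c_q|\le2^Q$.

> **Algorithm 1: Recovery of heavy columns**
>
> **Input:** Samples of $X$, and $m,\epsilon,p$. **Output:** A list $B$ of unit vectors.
>
> 1. For $L=L_0,\dots,L_0+\lceil\log(1/p)\rceil$:
>    - For each $q\le Q$, draw copies $y_{q,1},\dots,y_{q,N}$ of $Y_q$, and $N$ further copies called *candidates*.
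>    - For each candidate $x$, compute $\tilde F(x)=\frac1N\sum_{i=1}^N\sum_{q=1}^Qc_q\,\mathcal K(x,y_{q,i})$. Accept $x/\|x\|$ if $|\tilde F(x)|\ge\tau$.
> 2. Return a maximal set of accepted vectors with pairwise distances greater than $\theta$.

The candidate $x=0$ has score zero and is never accepted. In the next two subsections $L$ is fixed.

### 4.1 The score as a sum over columns

Define
$$G(z)=\sum_{l=1}^Q\frac{(1-\phi(\sigma z))^l}{l}=\text{const}+\sum_{q=1}^Qc_q\,\mathbb E\,e_{Y_q}(z).\tag{3}$$
To check the second equality, note that $\mathbb E\,e_{Y_q}(z)=\phi(\sigma z)^q$ and differentiate both sides in $\phi$. For fixed $x$, the mean of $\tilde F(x)$ is therefore $F(x):=\langle\Pi G,e_x\rangle$.

Let $f_j(z)=\min\{1,\psi_j(\sigma A_j^Tz)\}$, a ridge function with values in $[0,1]$. Put
$$f_I=\sum_{j\in I}f_j,\qquad f(z)=\sigma^2z^T\Sigma z+f_{[m]}(z),\qquad F_I(x)=\langle\Pi f_I,e_x\rangle.$$
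Let $E=\{z:\|\sigma z\|\le1/2\}$. Since $\mathbb Ee^{\|z\|^2/4}=2^{n/2}$, we have $\Pr(z\notin E)\le2^{n/2}e^{-25nQ}\le e^{-24Q}$.

**Lemma 6.** *We have $\|G-f\|_2\le2\omega$, and $|F(x)-F_{[m]}(x)|\le2\omega$ for all $x$. If $x=0$, or if $\operatorname{dist}(x/\|x\|,A_j)\ge\theta/2$ for all $j\in I$, then $|F_I(x)|\le\omega$.*

*Proof.* On $E$, Lemma 4 gives $f(z)=\psi(\sigma z)$ and $|G-f|\le\sum_{l>Q}3^{-l}\le\omega$. Everywhere, $|G-f|\le Q+m+\sigma^2\|z\|^2$, and this bound has $L^4$ norm at most $Q+m+1\le e^Q$. By Cauchy–Schwarz, the complement of $E$ contributes at most $e^Qe^{-6Q}\le\omega$ to the $L^2$ norm.

The second claim follows because $\Pi$ annihilates the quadratic term of $f$. The third follows from Lemma 5 and (2). ∎

### 4.2 Heavy tails force high degree

**Lemma 7.** *Suppose that $\Pr(t\le\bar S_j\le t+1)\ge\lambda$ for some $t\ge\pi DQ/\sigma$. Then $\|\Pi f_I\|_2\ge\lambda^4$ for every $I$ containing $j$.*

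*Proof idea.* If $f_I$ were close to a polynomial, so would be the characteristic function $e^{-f_I}$. A finite difference of high order would then nearly annihilate it. But this difference has a nonnegative Fourier multiplier, so it cannot cancel the mass of $X_I$ near $tA_j$.

*Proof.* Let $r=DQ$ and $h=\pi/(\sigma t)$, so that $rh\le1$. Define
$$\mathcal Dg(z)=4^{-r}\sum_{l=-r}^r(-1)^l\binom{2r}{r+l}\,g(z+lhA_j).$$
The absolute values of the coefficients sum to one. The operator annihilates polynomials of degree below $2r$, and $\mathcal De_y=\sin^{2r}(hA_j^Ty/2)\,e_y$.

Let $\Phi(z)=\mathbb E\,e_{\sigma X_I}(z)\in[0,1]$ and $x=\sigma tA_j$. Then
$$\langle\mathcal D\Phi,e_x\rangle=\mathbb E\Big[\sin^{2r}\Big(\frac{\pi A_j^TX_I}{2t}\Big)\,e^{-\sigma^2\|X_I-tA_j\|^2/2}\Big].$$
By independence and Lemma 4 applied to $I\setminus\{j\}$, we have $\|X_I-tA_j\|\le2$ with probability at least $0.8\lambda$. On this event the argument of the sine is within $\pi/t$ of $\pi/2$. The first factor is then at least $1-r\pi^2/t^2\ge0.9$, and the second is at least $0.9$. The integrand is nonnegative, so
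$$\langle\mathcal D\Phi,e_x\rangle\ge\lambda/2.\tag{4}$$

Suppose now that $\|\Pi f_I\|_2<\lambda^4$. Let $P=f_I-\Pi f_I$, a polynomial of degree at most $D$, and let
$$Z=E^c\cup\{z:|f_I(z)-P(z)|>\lambda^2\}.$$
Markov's inequality gives $\Pr(z\in Z)\le e^{-24Q}+\lambda^4\le4\lambda^4$.

Outside $Z$ we have $\Phi=e^{-f_I}$, $f_I\in[0,1]$ and $P\in[-1,2]$. The polynomial $P^*=\sum_{l=0}^Q(-P)^l/l!$ therefore satisfies
$$|\Phi-P^*|\le e\lambda^2+\frac{e\,2^{Q+1}}{(Q+1)!}\le4\lambda^2\qquad\text{outside }Z.$$
Its degree is at most $r$, so $\mathcal DP^*=0$. Thus $|\mathcal D\Phi(z)|\le4\lambda^2$ unless one of the $2r+1$ points $z+lhA_j$ lies in $Z$.

For $\|v\|\le1$, the density of $z+v$ relative to that of $z$ has second moment $e^{\|v\|^2}\le e$. By Cauchy–Schwarz, $\Pr(z+v\in Z)\le\sqrt{4e\lambda^4}\le4\lambda^2$. Since $|\mathcal D\Phi|\le1$ everywhere, (2) gives
$$|\langle\mathcal D\Phi,e_x\rangle|\le4\lambda^2+(2r+1)\,4\lambda^2\le16r\lambda^2\le0.16\lambda.$$
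This contradicts (4). ∎

### 4.3 Correctness of Algorithm 1

*Proof of Theorem 2.* Fix a round $L$. Given a candidate $x$, its score is an average of $N$ independent variables bounded by $2^Q$. By Hoeffding's inequality, all candidates satisfy $|\tilde F(x)-F(x)|\le\omega$, except with probability
$$2QN\exp\big(-N/(2\cdot36^Q)\big)\le e^{-Q}.$$
Assume that this holds in every round. By Lemma 6, every candidate satisfies
$$|\tilde F(x)-F_{[m]}(x)|\le3\omega.\tag{5}$$

*Part (a).* If the direction of $x$ is at least $\theta/2$ from every column, then $|\tilde F(x)|\le4\omega<\tau$. Every accepted vector is therefore within $\theta/2$ of a column. Members of $B$ are more than $\theta$ apart, so their columns are distinct.

*Part (b).* Let source $j$ be heavy, with $t$ and $p_j$ as in Definition 1. Consider the round
$$L=L_0+\lceil\log(1/p_j)\rceil\le(L_0+1)\log(e/p_j).$$
Then $p_j\ge\lambda$. Also,
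$$\pi DQ/\sigma=O\big(\sqrt n\,(m/\epsilon)^2L^{5/2}\big)=O\big(\sqrt n\,(m/\epsilon)^3\log^3(e/p_j)\big),$$
so Lemma 7 applies if $C_0$ is large enough.

Join two indices when their columns are at distance less than $\theta$. Let $I$ be the connected component of $j$, and let $\beta=\|\Pi f_I\|_2\ge\lambda^4$. By Lemma 5 and (2), $|\langle\Pi f_I,f_{[m]\setminus I}\rangle|\le\omega$. Using (3) and Lemma 6,
$$\Big|\sum_qc_q\,\mathbb EF_I(Y_q)\Big|=|\langle\Pi f_I,G\rangle|\ge\beta^2-\omega-2\omega\beta\ge\beta^2/2.$$
Hence $\mathbb E|F_I(Y_q)|\ge2^{-Q}\beta^2/2$ for some $q$. Since $|F_I|\le\beta$,
$$\Pr\big(|F_I(Y_q)|\ge2^{-Q}\beta^2/4\big)\ge2^{-Q}\beta/4\ge\tau.$$
We have $2^{-Q}\beta^2/4\ge2\tau$. So some candidate $x$ satisfies $|F_I(x)|\ge2\tau$, except with probability $(1-\tau)^N\le e^{-Q}/m$.

By Lemma 6, the direction of this $x$ is within $\theta/2$ of a column indexed by $I$. It is then at least $\theta/2$ from all columns outside $I$, so $|F_{[m]\setminus I}(x)|\le\omega$. By (5), $|\tilde F(x)|\ge2\tau-4\omega\ge\tau$, and the direction is accepted.

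The component has diameter at most $(m-1)\theta$, and Step 2 costs at most another $\theta$. Thus $A_j$ is within $(m+1)\theta\le\epsilon$ of a member of $B$.

The failure probabilities sum to less than $0.01$. In every round $N=e^{O(L)}=\operatorname{poly}(m,1/\epsilon,1/p)$, and one evaluation of $\mathcal K$ takes $O(n+D)$ operations. ∎

## 5 A tensor for the isolated columns

Let $\ell=2d+1$. In this section and the next, constants may depend on $d$ and $k$.

**Lemma 8.** *There is an explicit $\Lambda=\operatorname{poly}(n,m,1/\Delta)$, $\Lambda\ge1$, with the following property. For $\xi\in(0,1)$, in time $\operatorname{poly}(n,m,1/\Delta,1/\xi)$ and with probability at least $0.98$, one can compute a tensor within Frobenius distance $\xi$ of*
$$T=\sum_jw_jA_j^{\otimes\ell},$$
*where $|w_j|\le\Lambda$ for all $j$, and $|w_j|\ge1/\Lambda$ for every isolated $j$.*

*Proof.* Put $r=1/(2\sqrt n)$, $\Delta_1=\Delta r^k$ and $h=\Delta_1/(6\sqrt n)$. Let $V$ have density $\rho(v)\propto\prod_i(1-v_i^2)_+^{\ell+2}$, so that $\|hV\|\le\Delta_1/6$. For $\|u\|,|t|<2/3$ define
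$$\Psi(u)=\mathbb E\,\psi(u+hV),\qquad\Psi_j(t)=\mathbb E\,\psi_j(t+hA_j^TV).$$
For a multi-index $\nu$ with $|\nu|\le\ell+1$,
$$\partial^\nu\Psi(u)=(-h)^{-|\nu|}\int\psi(u+hv)\,\partial^\nu\rho(v)\,dv.\tag{6}$$
The same formula applies to each term of (1). Differentiating along $A_j$, whose $\ell_1$ norm is at most $\sqrt n$, gives
$$|\Psi_j^{(\ell)}|,\ |\Psi_j^{(\ell+1)}|\le\Lambda_0:=O\big((\sqrt n/h)^{\ell+1}\big)\quad\text{on }[-1/2,1/2].$$
Since $\ell\ge3$, the Gaussian term vanishes and
$$\nabla^\ell\Psi(u)=\sum_j\Psi_j^{(\ell)}(A_j^Tu)\,A_j^{\otimes\ell}.$$

Let $j$ be isolated. On $[-1,1]$ we have $|\phi_j'|\le\mathbb E|\bar S_j|\le1$ and $\phi_j\ge1/e$, so $\psi_j$ is $e$-Lipschitz. Hence $|\Psi_j-\psi_j|<\Delta_1/2$ on $[-r,r]$. By Taylor's theorem and Definition 2, $|\Psi_j^{(\ell)}|\ge\Delta_1/2$ somewhere on this interval.

Let $\mathcal U$ consist of a grid of mesh $\Delta_1/(4\Lambda_0)$ in $[-1/2,1/2]$ on each coordinate axis. Some coordinate of $A_j$ has magnitude at least $1/\sqrt n$. Therefore $|\Psi_j^{(\ell)}(A_j^Tu)|\ge\Delta_1/4$ for some $u\in\mathcal U$.

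Choose independent $\zeta_u$ uniformly in $[-1,1]$, and let $T=\sum_{u\in\mathcal U}\zeta_u\nabla^\ell\Psi(u)$. Its coefficients satisfy $|w_j|\le|\mathcal U|\Lambda_0$. For isolated $j$, conditioning on all but one $\zeta_u$ gives
$$\Pr\big(|w_j|\le\Delta_1/(400m)\big)\le1/(100m).$$
Take $\Lambda=\max\{|\mathcal U|\Lambda_0,\,400m/\Delta_1\}$.

It remains to estimate $T$. In (6), sample the at most $\ell$ differentiated coordinates uniformly from $[-1,1]$, and the others from their marginals under $\rho$. This writes the integral as an expectation of $\psi(u+hv)$ with a weight of size $O(1)$. Estimate each required value of $\psi$ by averaging cosines of samples, clipping to $[1/e,1]$ and taking $-\log$, which is $e$-Lipschitz there. Hoeffding's inequality and a union bound give accuracy $\xi$ with probability $0.99$, at polynomial cost. ∎

## 6 Putting things together

Let $\xi=(\epsilon s/(2nm\Lambda))^{C_2}$ for a sufficiently large constant $C_2$. Note that $\Lambda$ does not depend on $\xi$.

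> **Algorithm 2: Recovery of all columns**
>
> **Input:** Samples of $X$, and $m,\epsilon,p,s,\Delta$. **Output:** At most $m$ unit vectors.
>
> 1. Run Algorithm 1 with accuracy $\xi$ to obtain $B$.
> 2. Let $P$ project onto the eigenvectors of $\sum_{b\in B}b^{\otimes d}(b^{\otimes d})^T$ with eigenvalue at most $\xi$.
> 3. Compute the tensor of Lemma 8, view it as an $n^d\times n^d\times n$ array, and apply $P$ to the first mode.
> 4. Let $r$ be the number of singular values above $s^2/(4m\Lambda)$ of its $n^d\times n^{d+1}$ flattening.
> 5. Decompose the tensor into $r$ terms as in Section 3.3. Return $B$ and the normalized third factors, keeping at most $m$ vectors.

*Proof of Theorem 1.* Choose $C$ so that $K\ge C_0\sqrt n(m/\xi)^3$, and assume the conclusions of Theorem 2 and Lemma 8. Let $J$ index the columns at distance more than $\xi$ from all members of $B$. By Theorem 2, the sources in $J$ are not heavy, so they are isolated. Also, the members of $B$ are within $\xi$ of distinct columns outside $J$. In particular $|B|+|J|\le m$.

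For $i\notin J$, the vector $A_i^{\otimes d}$ is within $d\xi$ of some $\pm b^{\otimes d}$. Therefore $\|PA_i^{\otimes d}\|\le\sqrt\xi+d\xi$, and the tensor in Step 3 is within $(d+2)m\Lambda\sqrt\xi$ of
$$T'=\sum_{j\in J}(PA_j^{\otimes d})\otimes A_j^{\otimes d}\otimes w_jA_j.$$
If $J$ is empty, Step 4 finds $r=0$ and the output is correct. Otherwise we check that $T'$ is well conditioned.

For $j\in J$, isolation gives a vector $g_j$ with $\|g_j\|\le1/s$ and $g_j^TA_i^{\otimes d}=\mathbf 1[i=j]$ for all $i$. Then
$$\xi\,\|(I-P)g_j\|^2\le\sum_{b\in B}(g_j^Tb^{\otimes d})^2\le m(d\xi/s)^2.$$
Let $U=[A_j^{\otimes d}]_{j\in J}$ and $W=[g_j]_{j\in J}$. We have $W^TU=I$, $\|W\|\le\sqrt m/s$ and
$$\|W^TPU-I\|\le d\,m^{3/2}\sqrt\xi/s\le1/2.$$
Thus $\sigma_{\min}(U)\ge s/\sqrt m$ and $\sigma_{\min}(PU)\ge s/(2\sqrt m)$.

The dual vectors $g_j\otimes A_j$ likewise show that $[A_j^{\otimes(d+1)}]_{j\in J}$ has least singular value at least $s/\sqrt m$. The flattening of $T'$ therefore has rank $|J|$, and its nonzero singular values are at least $s^2/(2m\Lambda)$. So Step 4 finds $r=|J|$.

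Isolation also gives $\operatorname{dist}(A_i,A_j)\ge s/d$ for distinct $i,j\in J$. Section 3.3 now applies with $\kappa=\operatorname{poly}(n,m,\Lambda,1/s)$. Each term of $T'$ has norm at least $s/(2\sqrt m\Lambda)$. For $C_2$ large, the normalized third factors are consequently within $\epsilon$ of the $A_j$, $j\in J$. The output has Hausdorff error at most $\epsilon$ with probability at least $0.96$.

To amplify this, run the algorithm $O(\log(2/\delta))$ times with accuracy $\epsilon/3$, increasing $C$ accordingly. Return a list that is within $2\epsilon/3$ of more than half of the lists. With probability $1-\delta$, more than half are correct. In that case such a list exists, and any such list has error at most $\epsilon$. ∎

### 6.1 The invertible case

Gaussian damping at radius $\rho$ reweights a law by $e^{-y^2/\rho^2}$ [1, 2].

**Proposition 9.** *Let $X=AS$, where $A$ is square, $\sigma_{\min}(A)\ge s_m$ and $\mathbb E|S_j|=1$. Suppose that at all radii $\rho\ge R_0$, each damped $\bar S_j$ has fourth cumulant at least $\Delta_0$ in absolute value. Take $R=\max\{20n,R_0\}$ and $\Delta_*=\min\{1,\Delta_0/R^4\}$. Then every source is $(s_m,c\Delta_*^2)$-isolated with $d=1$ and $k=8$, where $c>0$ is absolute.*

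Theorem 1 with $p=1$ then has complexity $\operatorname{poly}(n,1/s_m,R_0,1/\Delta_0,1/\epsilon)\log(2/\delta)$.

*Proof.* The scale $R$ is valid because $\mathbb E\|\bar X\|\le2n$. The first two conditions of Definition 2 are immediate.

Rescale to $R=1$, and suppose that $\psi_j$ is within $\zeta$ of a quadratic on $[-r,r]$. The function $\psi_j$ is even, nonnegative and zero at the origin. It is therefore within $2\zeta$ of $vt^2$ for some $v\ge0$. Thus $\phi_j$ is within $2\zeta$ of the characteristic function of $Z\sim\mathcal N(0,2v)$ on $[-r,r]$.

For $l\in\{0,2,4\}$ let $\mu_l(Y)=\mathbb E\,(Y/\rho)^le^{-Y^2/\rho^2}\in[0,1]$. By Fourier inversion, $\mu_l(Y)=\int g_l(t)\,\mathbb Ee^{itY/\rho}\,dt$ for a fixed Schwartz function $g_l$. Splitting the integral at $|t|=r\rho$ gives
$$|\mu_l(\bar S_j)-\mu_l(Z)|=O\big(\zeta+(r\rho)^{-8}\big).$$
The damped fourth cumulant equals $\rho^4(\mu_4\mu_0-3\mu_2^2)/\mu_0^2$. Its numerator vanishes for $Z$, since a damped Gaussian is Gaussian. For $\rho\ge1$, Lemma 4 gives $\mu_0(\bar S_j)\ge4/(5e)$. Hence
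$$\Delta_*\le C_3\rho^4\big(\zeta+(r\rho)^{-8}\big)$$
for an absolute $C_3\ge1$. Taking $\rho^4=2C_3/(\Delta_*r^8)$ yields $\zeta\ge\Delta_*^2r^8/(4C_3^2)$. ∎

### 6.2 Power laws and a single sensor

*Proof of Corollary 3.* Since $\mathbb E\|\bar X\|^\gamma\le2mM$, we may take $R=(20mM)^{1/\gamma}$. For $t\ge R$,
$$\Pr(|\bar S_j|>t)\ge\Pr(|S_j|>2t)\Pr(|S_j'|\le t)\ge\tfrac12(2t)^{-\alpha}.$$
With $t'=(8M(2t)^\alpha)^{1/\gamma}$, Markov's inequality gives $\Pr(|\bar S_j|>t')\le\frac14(2t)^{-\alpha}$. By symmetry and pigeonhole, some interval of length $R$ in $[t,\infty)$ has probability at least
$$(2t)^{-\alpha}/(8t')\ge t^{-c},\qquad c=O((1+\alpha)/\gamma).$$

Let $K=C_0\sqrt n(m/\epsilon)^3$ and $t=(C'KR)^2$, with $C'$ sufficiently large in terms of $c$. Then $t/R\ge K\log^3(et^c)$, so source $j$ is $(K,t^{-c})$-heavy. Apply Theorem 2 and amplify as above. ∎

**Corollary 10.** *Let $g_1,\dots,g_m\in\mathbb R^\ell$ be arbitrary unit filters, and observe the scalar sequence*
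$$x_t=\sum_{j=1}^m\sum_{i=1}^\ell g_j(i)\,S_{j,t-i}.$$
*Suppose that the $S_{j,t}$ are independent, with laws that depend only on $j$ and satisfy the conditions of Corollary 3. Let $\epsilon<1/2$. From one trajectory, in time $\operatorname{poly}_{\alpha,\gamma}(m,\ell,M,1/\epsilon)$ and with probability $0.99$, one can compute a list in which every filter appears up to sign, shift and error $\epsilon$, and every member is such an approximation of a filter.*

*Proof.* Windows of length $3\ell$ separated by gaps of length $\ell$ are i.i.d. They follow an ICA model with at most $4\ell m$ sources, whose columns are the nonzero restrictions of shifted filters to the window. Normalizing a truncated column shrinks its source and so preserves the moment bound. The untruncated columns have heavy sources, by the preceding proof.

Apply Theorem 2, and retain the outputs whose norm outside the middle third is at most $\epsilon$. Each filter, placed in the middle third, is represented. Conversely, a retained vector is within $\epsilon$ of a column that is nonzero in the middle third. Such a column is not truncated. ∎

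## 7 The tail exponent must appear in the degree

Equally spaced columns were used in [5] to obtain lower bounds for light-tailed laws. The same configuration gives a bound under finitely many moments.

**Theorem 11.** *Let $\ell\ge3$ be an integer, and let $V$ be symmetric with $\mathbb E|V|^\ell<\infty$. Let every source be a copy of $V$ plus an independent standard Gaussian. For $m\ge\ell$, recovering the columns of every $2\times m$ matrix with unit columns to Hausdorff distance $1/(2m)$, with probability $2/3$, requires $\Omega(m^{(\ell-2)/3})$ samples. The constant depends on $\ell$ and the law of $V$.*

*Proof.* Let $A$ have columns at angles $\pi j/m$, $0\le j<m$, and let $A'$ be its rotation by $\pi/(2m)$. Their Hausdorff distance is $2\sin(\pi/(4m))>1/m$, so a successful algorithm distinguishes them.

Let $\chi$ be the characteristic function of $V$. Near zero, $\log\chi(t)$ is an even polynomial of degree below $\ell$, plus $O(|t|^\ell)$. For $l<m$, the sum $\sum_j(A_j^Tu)^{2l}$ is invariant under rotation, because $\cos^{2l}\vartheta$ is a trigonometric polynomial of degree $l$ in $2\vartheta$.

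The characteristic function of $AS/\sqrt m$ is $e^{-\|u\|^2/4}\prod_j\chi(A_j^Tu/\sqrt m)$. It therefore differs from that of $A'S/\sqrt m$ by
$$O\big(m^{1-\ell/2}\|u\|^\ell e^{-\|u\|^2/4}\big).$$
For $\|u\|\le c\sqrt m$ with $c$ small, this follows by comparing the logarithms of the products, which are nonpositive. For larger $u$ it follows from $|\chi|\le1$.

By Plancherel's theorem, the two densities are at $L^2$ distance $O(m^{1-\ell/2})$. Both laws have second moment $O(1)$. Apply Cauchy–Schwarz inside a disc of radius $\rho$ and Chebyshev's inequality outside it. The total variation distance is $O(\rho\,m^{1-\ell/2}+\rho^{-2})$, which is $O(m^{-(\ell-2)/3})$ for $\rho=m^{(\ell-2)/6}$. The claim follows because total variation is subadditive over independent samples. ∎

If $V$ is symmetric Pareto with exponent $\ell+1$, Theorem 11 and Corollary 3 determine the sample complexity to be $m^{\Theta(\ell)}$. If $V$ has all moments, no polynomial number of samples suffices.
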